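# The Exact Worst Case of Altruistic Perversity in Matrix Population Games with Concave Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents who act for the common good can leave a population worse off than if everyone were selfish. In two-strategy population games, this altruistic perversity is known to be impossible when welfare is strictly concave. We ask how much of that protection remains with more strategies, and which populations keep it. We consider matrix games with nonnegative payoffs and concave welfare. For every distribution of altruism levels on $[0,1]$ except the all-selfish one, we determine the worst-case perversity index and the worst-case price of anarchy exactly. Both are expressed through the profits of a trader who posts prices to the population. Perversity is impossible throughout this class precisely when all agents are equally altruistic. If a fraction $p\in(0,1)$ is fully altruistic and the rest are selfish, the worst-case perversity index is $p$, already with three strategies. If every agent has altruism level at least $s>0$, the sharp guarantee is $\sqrt s$.

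## I. INTRODUCTION

Large populations of self-interested agents often settle on inefficient outcomes [1]. A natural remedy is for some agents to account for their effect on others, as an autonomous vehicle might be programmed to do. In traffic routing on parallel links, the price of anarchy is then at most the reciprocal of the average altruism level [2], [3].

However, a partly altruistic population can also do worse than a selfish one. This effect is measured by the *perversity index* [4], and it has mostly been studied in routing games. Conditions on the network that exclude it appear in [5], [6], and Yi and Wei [7] give sufficient conditions for improvement or deterioration on a given instance. Brown [8] finds the worst case on series-parallel networks for two types of agents with possibly different path sets, leaving diverse altruism levels open. Kleer and Schäfer [9] obtain bounds that are tight for arbitrary distributions of sensitivity to bounded cost deviations, also on series-parallel networks. The last two results depend on the network structure.

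Hill, Brown, and Paarporn [10] moved the question from networks to population games. They proved that in two-strategy games played by selfish and fully altruistic agents, strictly concave welfare rules out perversity. This condition makes sense for any number of strategies and any population. We therefore ask: given only that welfare is concave, what fraction of the all-selfish welfare is a given population guaranteed to keep?

Our main result (Theorem III.1) answers this for matrix games with nonnegative payoffs and for every altruism distribution that is not all-selfish. It also gives the exact fraction of the optimal welfare that is guaranteed. No network structure or potential function is assumed. To our knowledge, no tight bound was previously known in this setting for any heterogeneous population. A case study shows that every heterogeneous population is perverse in some three-strategy game with strictly concave welfare. It also shows that the population studied in [10] has the worst perversity guarantee among all populations with the same mean altruism.

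The proof treats an equilibrium as a menu of trades. The optimality of posted prices among such menus is a classical idea [11], [12], and a related telescoping argument underlies [9], the closest earlier work in method. Mixing a few prices to meet aggregate constraints is likewise familiar [13]. Our main new step is to show that every finite menu with nonnegative entries and the right averages comes from a nonnegative game with concave welfare, which makes the pricing bound exact.

## II. MODEL

### A. Symmetric $n$-Strategy Population Game with a Distribution of Altruism Levels

A unit mass of agents chooses from a set $\mathcal S$ of $n$ strategies. An agent who plays $i$ against $j$ receives $A_{ij}\ge0$. The *utilization level* is the probability vector $u$ listing the mass on each strategy, and the *social welfare* is $W(u)=u^\top Au$. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

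Welfare is concave on the simplex exactly when
$$d^\top Ad\le0\quad\text{whenever }\mathbf 1^\top d=0. \tag{1}$$
It is strictly concave when the inequality is strict for $d\ne0$. Games satisfying (1) are also called stable games [14]. Let $\mathcal C$ be the set of nonnegative square matrices, of any size, that satisfy (1).

Each agent has an *altruism level* $\alpha\in[0,1]$. As in [2], [3], it weighs its own payoff against marginal welfare, using the payoff vector
$$f_\alpha(u)=(1-\alpha)Au+\alpha\nabla W(u)=Au+\alpha A^\top u. \tag{2}$$
A *population* is a Borel probability measure $\mu$ on $[0,1]$, and its mean is denoted $\bar\alpha$. It is *homogeneous* if it is a point mass $\delta_\alpha$, and *heterogeneous* otherwise. The all-selfish population is $\delta_0$. The model of [10] is the case $n=2$ with
$$\mu_p=(1-p)\delta_0+p\,\delta_1.$$

A *population state* is a tuple $x=(x_i)_{i\in\mathcal S}$ of nonnegative measures with sum $\mu$. Its utilization level is given by $u_i=x_i([0,1])$.

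**Definition 1.** A state $x$ is a *Nash equilibrium* if, for all $i,j\in\mathcal S$, we have $f_{i,\alpha}(u)\ge f_{j,\alpha}(u)$ for $x_i$-almost every $\alpha$.

Equilibria exist for every $A$ and $\mu$ [15]. We write $\mathcal U(A,\mu)$ for the set of their utilization levels.

### B. Performance Metrics: Perversity Index and Efficiency

We compare the worst equilibrium of $\mu$ with the best all-selfish equilibrium, as in [10], and with the optimum:
$$\mathrm{PI}(A,\mu)=\frac{\inf_{u\in\mathcal U(A,\mu)}W(u)}{\max_{z\in\mathcal U(A,\delta_0)}W(z)},\qquad 
\mathrm{Eff}(A,\mu)=\frac{\inf_{u\in\mathcal U(A,\mu)}W(u)}{\max_zW(z)}.$$
Each ratio is considered only when its denominator is positive. A game exhibits *altruistic perversity* if $\mathrm{PI}<1$. The price of anarchy is $1/\mathrm{Eff}$.

Some assumption such as (1) is needed for any guarantee. If $A$ is the identity matrix, uniform play is an equilibrium for every population, and both ratios equal $1/n$.

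## III. QUANTIFYING PERVERSITY IN POPULATION GAMES WITH CONCAVE WELFARE

The answer depends on $\mu$ through two functions of $t>0$:
$$P(t)=\max_{0\le s\le1}\,(t-s)_+\,\mu([0,s]),\qquad 
Q(t)=\max_{0<c\le1}\,\Big(1-\frac tc\Big)_+\mu([c,1]). \tag{3}$$
Here $y_+=\max\{y,0\}$, and the maxima are attained by upper semicontinuity.

**Theorem III.1.** *For every population $\mu\ne\delta_0$,*
$$\inf_{A\in\mathcal C}\mathrm{PI}(A,\mu)=\rho(\mu):=\sup_{t>0}\frac{t-P(t)}{t+Q(t)}, \tag{4}$$
$$\inf_{A\in\mathcal C}\mathrm{Eff}(A,\mu)=\eta(\mu):=\sup_{t>0}\frac{t-P(t)}{1+P(t)}. \tag{5}$$
*Both infima are unchanged if we admit only games with strictly concave welfare and at most six strategies. If $\mu$ is supported on $N$ levels, $N+1$ strategies suffice.*

The proof is given in Section V. To interpret (3), imagine a good that each agent values at $\alpha$ per unit and a trader values at $t$. Then $P(t)$ is the trader's best profit from posting a buying price $s$ to agents who each hold one unit of the good. Similarly, $Q(t)$ is the best profit from posting a selling price $c$ to agents who each hold one unit of money.

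In the game, money is an agent's own payoff and the good is the payoff it confers on others. The worst games act like this trader. They pay the least altruistic agents a small amount to withdraw a large benefit from others. They recover that amount from the most altruistic agents, who give it up in exchange for conferring a smaller benefit. The harm comes from the gap between the two exchange rates, so it requires agents to differ.

## IV. CASE STUDY: WHICH POPULATIONS ARE PROTECTED?

We first identify how far the conclusion of [10] extends.

**Proposition IV.1.**

1. *If $\mu=\delta_\alpha$ with $\alpha>0$, then $\mathrm{PI}(A,\mu)\ge1$ for every $A\in\mathcal C$.*
2. *If $n=2$ and $W$ is strictly concave, then $\mathrm{PI}(A,\mu)\ge1$ for every $\mu$.*
3. *If $\mu$ is heterogeneous, there is a three-strategy game $A\in\mathcal C$ with strictly concave welfare such that $\mathcal U(A,\mu)$ and $\mathcal U(A,\delta_0)$ are single points and $\mathrm{PI}(A,\mu)<1$. For $\mu_p$ with $0<p<1$, such games have $\mathrm{PI}$ arbitrarily close to $p$.*

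Part 1 is the counterpart of a result of [5] for routing with affine costs. Part 3 shows that the harm need not come from equilibrium selection. For example, take $p=1/2$ and
$$A=\begin{bmatrix}0&3&5\\1&3&4\\2&3&2\end{bmatrix}.$$
An all-selfish population plays strategy 2 and obtains welfare $3$. In the mixed population, selfish agents play strategy 1, altruists play strategy 3, and welfare is $9/4$.

The next result evaluates the guarantees for several families of populations.

**Proposition IV.2.**

1. *If $\mu=(1-p)\delta_s+p\,\delta_c$ with $s<c$ and $0<p<1$, then*
$$\rho(\mu)=\max\Big\{\frac{\bar\alpha}{c},\ \frac{sc}{sc+\bar\alpha-s}\Big\}.$$
*In particular, $\rho(\mu_p)=p$.*
2. *Among populations with a given mean $\bar\alpha\in(0,1)$, the minimum of $\rho$ is $\bar\alpha$ and the minimum of $\eta$ is $\bar\alpha/(2-\bar\alpha)$.*
3. *Among populations supported on $[s,1]$, where $0<s<1$, the minimum of $\rho$ is $\sqrt s$.*
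4. *If $\mu$ is uniform on $[0,1]$, then*
$$\rho(\mu)=\max_{0<t\le1}\frac{t-t^2/4}{t+(1-\sqrt t)^2}\approx0.795,\qquad \eta(\mu)=\frac{\sqrt5-1}{2}.$$

Both propositions are proved in the Appendix. In the Prisoner's Dilemma of [10], perversity requires sufficiently many altruists. Over the class $\mathcal C$, small groups are the most dangerous: making one percent of a selfish population fully altruistic can destroy almost 99 percent of its welfare.

Raising altruism levels can also weaken the perversity guarantee. A population at level $1/4$ has $\rho=1$, but raising a third of it to level $1$ gives $\rho=1/2$. Finally, part 2 shows that the worst price of anarchy at mean $\bar\alpha$ is $2/\bar\alpha-1$, so the parallel-link bound $1/\bar\alpha$ of [2] does not carry over to these games.

## V. PROOF OF THEOREM III.1

The proof has three steps:

- Step 1 bounds the welfare of every equilibrium by a pricing argument.
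- Step 2 turns a nearly extremal menu of trades into a game.
- Step 3 makes the welfare of that game strictly concave.

We use three lemmas, whose proofs appear in the Appendix. The first says that no list of offers earns the trader more than posted prices do.

**Lemma V.1.** *Let $(a_i,b_i)\in\mathbb R^2_{\ge0}$ for $i\in\mathcal S\cup\{0\}$, where $0\notin\mathcal S$. Let $x$ be a state such that, for all $i\in\mathcal S$ and $j\in\mathcal S\cup\{0\}$, we have $a_i+\alpha b_i\ge a_j+\alpha b_j$ for $x_i$-almost every $\alpha$. Then for every $t>0$,*
$$\sum_{i\in\mathcal S}u_i(a_i+tb_i)\ge(1-Q(t))\,a_0+(t-P(t))\,b_0.$$

A *menu* is a Borel map $\alpha\mapsto(a(\alpha),b(\alpha))\in\mathbb R^2_{\ge0}$ with finitely many values such that
$$a(\alpha)+\alpha b(\alpha)\ge a(\alpha')+\alpha b(\alpha')\quad\text{for all }\alpha,\alpha'\in[0,1].$$
It is *balanced* if $\int a\,d\mu=\int b\,d\mu=1$. The second lemma is a converse to the first.

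**Lemma V.2.** *Let $\mu\ne\delta_0$, $\theta\in\{0,1\}$ and $\beta\ge0$ satisfy*
$$(1-Q(t))\,\theta+(t-P(t))\,\beta<1+t\quad\text{for all }t>0. \tag{6}$$
*Then there are $\gamma>0$ and a balanced menu with at most five values such that $a(\alpha)+\alpha b(\alpha)\ge\theta+\alpha\beta+\gamma$ for all $\alpha$.*

The third lemma realizes every balanced menu in a game. The obvious choice $A=ab^\top$ need not satisfy (1), and the choice $A_{ij}=a_i+b_j-1$ need not be nonnegative.

**Lemma V.3.** *Let $(a_i,b_i)$, $i=1,\dots,k$, be the values that a balanced menu takes with positive probability, and let $u_i$ be these probabilities. Then some $k\times k$ matrix $A\in\mathcal C$ satisfies $Au=a$ and $A^\top u=b$.*

*Proof of Theorem III.1.*

**Step 1: Lower bounds.** Let $A\in\mathcal C$, $u\in\mathcal U(A,\mu)$ and $w=W(u)$, and let $z$ be any utilization level. Set
$$a=Au,\qquad b=A^\top u,\qquad a_0=z^\top Au,\qquad b_0=u^\top Az.$$
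The pair $(a_0,b_0)$ is a convex combination of the pairs $(a_i,b_i)$, so Lemma V.1 applies by (2). Fix $t>0$ and write $P,Q$ for $P(t),Q(t)$. Since $u^\top a=u^\top b=w$,
$$(1+t)w\ge(t-P)(a_0+b_0)+\kappa a_0,\qquad \kappa:=1-t+P-Q.$$
Clearly $t-P\ge0$. Also $\kappa\ge0$: for $t\le1$ we have $Q\le1-t$, while for $t\ge1$ we have $Q=0$ and $P\ge t-1$.

Applying (1) to $d=z-u$ gives
$$a_0+b_0\ge W(z)+w. \tag{7}$$
Therefore
$$(1+P)w\ge(t-P)W(z)+\kappa a_0. \tag{8}$$
Taking $z$ optimal and using $a_0\ge0$ gives $\mathrm{Eff}\ge\eta(\mu)$.

If instead $z$ is an all-selfish equilibrium, then $b_0\le W(z)$, so (7) gives $a_0\ge w$. Since $1+P-\kappa=t+Q$, inequality (8) yields $(t+Q)w\ge(t-P)W(z)$. Hence $\mathrm{PI}\ge\rho(\mu)$.

**Step 2: Matching games.** For (4), let $\theta=1$ and take any $v>0$ with $v\rho(\mu)<1$. For (5), let $\theta=0$ and take any $v>0$ with $v\eta(\mu)<1$. Put $\beta=v+1-\theta$. Condition (6) reads $v(t-P)<t+Q$ in the first case and $v(t-P)<1+P$ in the second, so it holds.

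Lemmas V.2 and V.3 give a menu, a margin $\gamma>0$, and a matrix in $\mathcal C$ on strategies $1,\dots,k$ with $Au=a$ and $A^\top u=b$. Here $k\le5$, and $k\le N$ if $\mu$ is supported on $N$ levels.

Let $w_i=a_i+b_i-1$, so that $\sum_iu_iw_i=1$. Applying (1) to $e_i-u$ shows that $w_i\ge A_{ii}\ge0$. Add a strategy $0$ with $u_0=0$ and nonnegative payoffs
$$A_{00}=v,\qquad A_{0i}=\theta w_i,\qquad A_{i0}=v+(1-\theta)w_i\quad(1\le i\le k).$$
Then $(Au)_0=\theta$ and $(A^\top u)_0=\beta$.

The enlarged matrix satisfies (1). Indeed, $g=e_0-u$ has zero sum and satisfies $(A+A^\top)g=(v-1)\mathbf 1$. Every $d$ with zero sum can be written as $d'+d_0g$, where $d'$ has zero sum and is supported on $1,\dots,k$. Thus $d^\top Ad=d'^\top Ad'\le0$.

Assign each agent the strategy corresponding to its menu value. This is a Nash equilibrium with welfare $1$, in which every agent finds strategy $0$ worse by at least $\gamma$. Moreover, $W(e_0)=v$. When $\theta=1$, column $0$ is constant, so $e_0$ is an all-selfish equilibrium.

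**Step 3: Strict concavity.** For $0<\varepsilon\le\gamma/2$, define
$$A^\varepsilon_{ij}=A_{ij}+\varepsilon\big(2-\langle e_i-u,\,e_j-u\rangle+2\cdot1_{\{i=0\}}\big).$$
The added terms are nonnegative because $\|e_i-u\|^2\le2$. For $d$ with zero sum, $d^\top A^\varepsilon d=d^\top Ad-\varepsilon\|d\|^2$, so welfare is strictly concave. Next,
$$A^\varepsilon u=Au+2\varepsilon(\mathbf 1+e_0),\qquad (A^\varepsilon)^\top u=A^\top u+2\varepsilon\mathbf 1.$$
The state from Step 2 therefore remains an equilibrium, now with welfare $1+2\varepsilon$.

In column $0$, the diagonal entry increases by $\varepsilon(3-\|u\|^2)$. Entry $i\ne0$ increases by $\varepsilon(2+u_i-\|u\|^2)$, which is no larger. So $e_0$ has welfare at least $v$, and it remains an all-selfish equilibrium when $\theta=1$.

The relevant ratio is thus at most $(1+2\varepsilon)/v$. Let $\varepsilon\to0$, and then let $1/v$ decrease to $\rho(\mu)$ or $\eta(\mu)$, respectively. ∎

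## VI. CONCLUSIONS

We have determined what concave welfare guarantees in nonnegative matrix population games, for every altruism distribution other than the all-selfish one. From three strategies onward, only homogeneous populations are immune to perversity, and the worst-case loss of any other population is set by two posted-price problems.

Our formulas concern the worst equilibrium. For $\mu_p$, Proposition IV.1 shows that the perversity bound is approached even when the equilibrium utilization level is unique. We do not know whether this holds for every population. It also remains open whether fewer than six strategies always suffice.

## APPENDIX

### Proofs of Lemmas V.1–V.3

*Proof of Lemma V.1.* Discard unused pairs, merge identical used pairs, and ignore null sets of agents. Let $\ell_i=(a_0-a_i)+t(b_0-b_i)$. We must show that
$$\sum_iu_i\ell_i\le b_0P(t)+a_0Q(t).$$
Call a used pair a *sale* if $b_i<b_0$ and a *purchase* if $a_i<a_0$. No used pair is both, since its users would prefer $(a_0,b_0)$. A pair that is neither has $\ell_i\le0$.

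Consider the sales. Two used pairs with equal $b$ have equal $a$, so we may label the sales with $b_1<\dots<b_k$. Put $(a_{k+1},b_{k+1})=(a_0,b_0)$ and define
$$s_j=\frac{a_j-a_{j+1}}{b_{j+1}-b_j},\qquad U_j=u_1+\dots+u_j\qquad(1\le j\le k).$$
Users of pair $j$ have $\alpha\le s_j$, and for $j<k$ users of pair $j+1$ have $\alpha\ge s_j$. Hence $0\le s_1\le\dots\le s_k$, and all users of pairs $1,\dots,j$ have $\alpha\le\min\{s_j,1\}$. It follows that $(t-s_j)U_j\le P(t)$. Telescoping gives $\ell_i=\sum_{j=i}^k(t-s_j)(b_{j+1}-b_j)$, so
$$\sum_{\text{sales}}u_i\ell_i=\sum_{j=1}^k(b_{j+1}-b_j)(t-s_j)U_j\le b_0P(t).$$

Now consider the purchases. Their users have $\alpha>0$, so two purchases with equal $a$ have equal $b$. Label them afresh with $a_1<\dots<a_k$, and define pair $k+1$ and $U_j$ as before. Users of pair $j$ weakly prefer it to pair $j+1$. Thus $b_j>b_{j+1}$, and these users have
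$$\alpha\ge c_j:=\frac{a_{j+1}-a_j}{b_j-b_{j+1}}\in(0,1].$$
For $j<k$, users of pair $j+1$ have $\alpha\le c_j$. Hence $c_1\ge\dots\ge c_k$ and $U_j\le\mu([c_j,1])$. Telescoping again,
$$\sum_{\text{purchases}}u_i\ell_i=\sum_{j=1}^k(a_{j+1}-a_j)\Big(1-\frac t{c_j}\Big)U_j\le a_0Q(t).\qquad∎$$

*Proof of Lemma V.2.* A *basic menu* has prices $s\in[0,1]$ and $c\in(0,1]$ with $s<c$, and is given by
$$(a(\alpha),b(\alpha))=\begin{cases}(\theta+s\beta,\ 0),&\alpha\le s,\\ (0,\ \beta+\theta/c),&\alpha\ge c,\\ (\theta,\ \beta),&\text{otherwise.}\end{cases}$$
Either price, or both, may be omitted together with the corresponding line. Relative to $(\theta,\beta)$, the three options give level $\alpha$ the gains $(s-\alpha)\beta$, $\theta(\alpha/c-1)$ and $0$. So this is a menu, and it satisfies $a(\alpha)+\alpha b(\alpha)\ge\theta+\alpha\beta$. Both properties are preserved under convex combinations.

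Let $Y$ be the convex hull of the mean vectors $(\int a\,d\mu,\int b\,d\mu)$ of basic menus. We claim that some $y\in Y$ has both coordinates below $1$. Otherwise, separating $Y$ from the open quadrant of such points gives a nonzero $(\lambda_1,\lambda_2)\ge0$ with
$$\lambda_1y_1+\lambda_2y_2\ge\lambda_1+\lambda_2\quad\text{for all }y\in Y.$$
In each of the following cases, a basic menu violates this inequality.

- If $\lambda_1=0$, take $s=1$ and omit $c$. Then $y_2=0$.
- If $\lambda_2=0$, omit $s$ and choose $c$ with $\mu([c,1])>0$, which is possible because $\mu\ne\delta_0$. Then $y_1<1$.
- Otherwise, let $t=\lambda_2/\lambda_1$ and use maximizers in (3), omitting a price when its maximum is zero. The retained prices satisfy $s<t$ and $t<c$. By (6), $y_1+ty_2=(1-Q(t))\theta+(t-P(t))\beta<1+t$.

This proves the claim. By Carathéodory's theorem, $y$ lies in a possibly degenerate triangle whose vertices are means of basic menus. Moving in the direction $(-1,-1)$ if necessary, we may assume that $y$ lies on an edge. Then $y$ is the mean of a convex combination of two basic menus. This combination has at most four thresholds, hence at most five values. Adding the positive vector $(1,1)-y$ to every value gives the required menu, with $\gamma=1-y_1$. ∎

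*Proof of Lemma V.3.* Let $a^*=\max_ia_i\ge1$ and $b^*=\max_ib_i\ge1$. If level $\alpha$ receives pair $i$, then $h=a_i+\alpha b_i$ satisfies $h\ge a^*$ and $h\ge\alpha b^*$. Therefore
$$\frac{a_i}{a^*}+\frac{b_i}{b^*}\ge\frac{a_i}h+\frac{\alpha b_i}h=1.$$
It follows that the $k\times3$ matrix $K$ with rows
$$\Big(1-\frac{b_i}{b^*},\quad \frac{a_i}{a^*}+\frac{b_i}{b^*}-1,\quad 1-\frac{a_i}{a^*}\Big)$$
is nonnegative and has unit row sums. Let $\pi=(q,m,r)^\top=K^\top u$. Then $q+m+r=1$, and balance gives $q+m=1/a^*$ and $m+r=1/b^*$.

Put $\omega=(q+m)(m+r)=m+qr>0$ and
$$B=\frac1{\omega^2}\begin{bmatrix}0&\omega+mr&\omega-m^2\\0&m&\omega+mq\\0&0&0\end{bmatrix}.$$
This matrix is nonnegative because $\omega\ge m\ge m^2$. Direct multiplication gives
$$B\pi=(a^*,a^*,0)^\top,\qquad B^\top\pi=(0,b^*,b^*)^\top.$$
For $d=(\xi,-\xi-\zeta,\zeta)^\top$, expansion gives
$$\omega^2\,d^\top Bd=-qr(\xi^2+\xi\zeta+\zeta^2)-m(r\xi^2+q\zeta^2)\le0.$$
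Now let $A=KBK^\top$. It is nonnegative, and it satisfies (1) because $K^\top$ preserves coordinate sums. Finally, $Au=KB\pi=a$ and $A^\top u=KB^\top\pi=b$. ∎

### Proofs of Propositions IV.1 and IV.2

*Proof of Proposition IV.1.* For part 1, we have $P(\alpha)=Q(\alpha)=0$, so $\rho(\delta_\alpha)=1$.

For part 2, let $u\in\mathcal U(A,\mu)$ and $z\in\mathcal U(A,\delta_0)$ be distinct. Label the strategies so that $d=u-z$ has $d_1>0$. Strict concavity and the equilibrium condition at $z$ give $d^\top Au<d^\top Az\le0$. Since $u_1>0$, some level $\alpha$ weakly prefers strategy 1 at $u$, so
$$(1-\alpha)\,d^\top Au+\alpha\, d^\top\nabla W(u)\ge0.$$
This forces $\alpha>0$ and $d^\top\nabla W(u)\ge0$. By concavity, $W(z)\le W(u)-d^\top\nabla W(u)\le W(u)$.

For part 3, choose $s<c$ with $q=\mu([0,s])>0$ and $r=\mu([c,1])>0$. Choose $\lambda\in(s/c,1)$ and put $D=c\lambda-s>0$. Define
$$u=(q,\ 1-q-r,\ r),\qquad a=\Big(\frac sq,\ 0,\ -\frac{c\lambda}r\Big),\qquad b=\Big(-\frac1q,\ 0,\ \frac\lambda r\Big),$$
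and three points of the plane,
$$y_2=(\sqrt D,0),\qquad y_1=y_2+\frac{(s,D)}{q\sqrt D},\qquad y_3=y_2-\frac{(c\lambda,D)}{r\sqrt D}.$$
These points satisfy $\sum_iu_iy_i=0$, and they are affinely independent because $s\ne c\lambda$. Let
$$A_{ij}=C+a_i+b_j-\langle y_i,y_j\rangle,$$
where $C$ is the least constant making $A$ nonnegative. For nonzero $d$ with zero sum, $d^\top Ad=-\|\sum_id_iy_i\|^2<0$, so welfare is strictly concave.

Every entry of column 2 equals $C-D$, so $e_2$ is an all-selfish equilibrium. It is the only one, because any two such equilibria $z,z'$ satisfy $(z-z')^\top A(z-z')\ge0$.

At a utilization level $u'$, write $y'=\sum_iu'_iy_i$. Up to terms independent of $i$, the payoff $f_{i,\alpha}(u')$ equals
$$a_i+\alpha b_i-(1+\alpha)\langle y_i,y'\rangle.$$
At $u$, these three quantities are $(s-\alpha)/q$, $0$ and $\lambda(\alpha-c)/r$. Assigning $[0,s]$, $(s,c)$ and $[c,1]$ to strategies 1, 2 and 3 is therefore an equilibrium $x$ with utilization level $u$.

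Let $x'$ be any equilibrium, with utilization level $u'$. Let $\sigma_i$ and $\sigma_i'$ be the densities of $x_i$ and $x_i'$ with respect to $\mu$. Adding the two optimality inequalities for level $\alpha$ and dividing by $1+\alpha$ gives
$$\Big\langle\sum_i\big(\sigma_i'(\alpha)-\sigma_i(\alpha)\big)y_i,\ y'\Big\rangle\le0$$
for $\mu$-almost every $\alpha$. Integration yields $\|y'\|^2\le0$, so $u'=u$ by affine independence.

Finally, $W(e_2)=C-D$ and $W(u)=C-D-(1-\lambda)\ge0$. Hence
$$\mathrm{PI}(A,\mu)=1-\frac{1-\lambda}{C-D}<1.$$
For $\mu_p$, take $s=0$ and $c=1$, and let $\lambda\to0$. Then $D$, $a$ and all $y_i$ tend to zero, while $C\to1/q$. Thus $\mathrm{PI}\to1-q=p$. The example in Section IV is the case $p=1/2$, $\lambda=1/4$. ∎

*Proof of Proposition IV.2.* By (3), $P(t)/t$ is nondecreasing and $Q(t)/t$ is nonincreasing. So the ratio in (4) is nondecreasing where $P=0$ and nonincreasing where $Q=0$.

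For part 1, it therefore suffices to consider positive $t\in[s,c]$. There $P(t)=(1-p)(t-s)$ and $Q(t)=p(1-t/c)$. The ratio is a quotient of affine functions, hence monotone. Its values at $c$ and $s$ (the latter as a limit if $s=0$) are the two stated terms.

For part 2, Markov's inequality applied to $1-\alpha$ gives $P(1)\le1-\bar\alpha$. Since $Q(1)=0$, taking $t=1$ yields $\rho\ge\bar\alpha$ and $\eta\ge\bar\alpha/(2-\bar\alpha)$. The first bound is attained by $\mu_{\bar\alpha}$. For the second, let $s=\bar\alpha/(2-\bar\alpha)$, and put mass $1/(1+s)$ at $s$ and the rest at $1$. This population has mean $\bar\alpha$ and satisfies $P(t)\ge(t-s)/(1+s)$ for all $t$. Rearranging gives $t-P(t)\le s(1+P(t))$, so $\eta\le s$.

For part 3, let $q=1/(1+\sqrt s)$ and $r=1-q$. Choose a quantile $t\in[s,1]$ with $\mu([0,t))\le q$ and $\mu((t,1])\le r$. Then $P(t)\le q(t-s)$ and $Q(t)\le r(1-t)$, so
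$$\rho(\mu)\ge\frac{rt+qs}{qt+r}=\sqrt s.$$
The population $q\delta_s+r\delta_1$ has mean $\sqrt s$ and attains equality by part 1.

For part 4, maximizing in (3) gives $P(t)=t^2/4$ for $t\le2$ and $P(t)=t-1$ for $t\ge2$. Likewise, $Q(t)=(1-\sqrt t)^2$ for $t\le1$ and $Q(t)=0$ for $t\ge1$. The expression for $\rho$ follows. With $\varphi=(\sqrt5-1)/2$, we have
$$\varphi\Big(1+\frac{t^2}4\Big)-\Big(t-\frac{t^2}4\Big)=\frac{(t-2\varphi)^2}{4\varphi}.$$
So the ratio in (5) has maximum $\varphi$ on $(0,2]$. For $t\ge2$, it equals $1/t<\varphi$. ∎
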